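\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Explicit phase field costs for two-dimensional branched transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wirth proved that every continuous, nondecreasing, concave transport cost vanishing at zero is the minimal energy, at prescribed mass, of a one-dimensional phase field functional.
We give a short proof in which the potential of this functional is written down explicitly.
The verification rests on the Modica--Mortola estimate and the area of a quarter disc.
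The same argument turns Wirth's deconvolution criterion into a condition that is both necessary and sufficient.
\end{abstract}

\section{Introduction}

This note is about a problem posed and solved by Wirth \cite{Wi19}.

\begin{problem}[Phase field cost for a given transport cost]\label{pbm:inverse}
Let $\tau:[0,\infty)\to[0,\infty)$ be \emph{admissible}, meaning that it is continuous, nondecreasing, concave, and zero at the origin.
Is there a potential $c:[0,\infty)\to[0,\infty)$ for which
\begin{equation}\label{eqn:inverse}
\tau(w)=\inf\left\{F^c[\psi]\,\middle|\,\int_\R\psi\,\d y=w\right\},
\qquad
F^c[\psi]=\int_\R\frac12|\psi'|^2+c(|\psi|)\,\d y\,,
\end{equation}
holds at every mass $w\geq0$?
\end{problem}

The infimum runs over all integrable, locally absolutely continuous $\psi:\R\to\R$.
The problem comes from branched transportation, where moving a mass $w$ along a network edge costs $\tau(w)$ per unit length.
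A planar phase field model replaces each edge by a thin strip, and $\psi$ is the rescaled flux density across that strip.
Thus \eqref{eqn:inverse} requires the cheapest strip to cost as much as the edge it replaces.
Oudet and Santambrogio \cite{OuSa11} introduced such a model for power costs.
Monteil and Pegon \cite{MoPe24} later used Wirth's general solution to approximate concave functionals of measures on the line.

We keep the terminology of \cite{Wi19}: $\tau$ is the \emph{transport cost}, $c$ the \emph{phase field cost}, and $z(\phi)=c(\phi)/\phi$ the \emph{mass-specific phase field cost}.
We write $\tau'$ for the right derivative and $a_+=\max\{a,0\}$.

\begin{definition}[Induced cost and transition energy]\label{def:notation}
For a nonincreasing $z:(0,\infty)\to[0,\infty)$ put $c(\phi)=\phi z(\phi)$ and $c(0)=0$.
The \emph{induced cost} $\tau^z(w)\in[0,\infty]$ is the infimum in \eqref{eqn:inverse}.
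The \emph{transition energy} at slope $t\geq0$ is
\begin{equation*}
H_z(t)=2\int_0^\infty v_t(\phi)\,\d\phi\in[0,\infty]\,,
\qquad\text{where}\quad
v_t(\phi)=\sqrt{2(c(\phi)-t\phi)_+}\,.
\end{equation*}
\end{definition}

We prove the following results.
\begin{itemize}
\item
Every nonincreasing $z$ satisfies $\tau^z(w)=\inf_{t\geq0}\,(tw+H_z(t))$ for $w>0$ (Lemma~\ref{thm:dual}).
\item
For every admissible $\tau$, Problem~\ref{pbm:inverse} has a solution whose mass-specific cost is nonincreasing and lower semi-continuous (Theorem~\ref{thm:existence}).
This is the main result of \cite{Wi19}, stated there as Theorem~13.
Our solution is
\begin{equation}\label{eqn:solution}
z(\phi)=\min\left\{s\geq0\,\middle|\,g(s)\leq\phi^{3/2}\right\}
\qquad\text{with}\qquad
g(s)=\frac3{2\pi}\int_0^\infty\sqrt{2(\tau'(m)-s)_+}\,\d m\,.
\end{equation}
\item
The nonincreasing $z$ which induce $\tau$ are characterized by a linear convolution inequality with prescribed points of equality (Theorem~\ref{thm:characterization}).
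This contains the necessary and the sufficient condition of \cite[Thms.\,24 and 26]{Wi19}.
\end{itemize}

After a comparison with earlier work and a formal derivation of \eqref{eqn:solution}, Section~\ref{sec:examples} evaluates the formula in three cases.
Section~\ref{sec:existence} contains the whole existence proof and needs nothing from the other sections except the definitions above.
Section~\ref{sec:deconvolution} gives the characterization.

\paragraph{Earlier work.}
The existence proof in \cite{Wi19} first treats piecewise affine $\tau$, by solving a constrained variational problem between consecutive jumps of a piecewise constant $z$ and determining the jump locations recursively.
For general $\tau$ it extracts a limit of such solutions by compactness in BV.
Identifying the cost induced by the limit then takes uniform estimates near $\phi=0$, a rescaling lemma based on Egorov's theorem, and two gluing constructions.
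One could instead insert a candidate into the sufficient condition \cite[Thm.\,26]{Wi19}, but the proof of that condition relies on the existence of optimal profiles, and hence on excluding loss of mass at infinity.
Our existence proof needs no approximation of $\tau$, no compactness argument, no rearrangement inequality, and no optimal profiles.

Although we use no result of \cite{Wi19}, we owe several ideas to it.
The integral $H_z$, its representation as a convolution, and its link to the Legendre--Fenchel conjugate of $\tau$ all appear there (see \cite[\S1 and Lem.\,23]{Wi19}).
Our upper bound condenses the constructions of \cite[Lem.\,9 and Thm.\,26, Step\,2]{Wi19}, and both bounds are variants of the estimate of Modica and Mortola \cite{MoMo77}.
The convolution equation is Abel's integral equation \cite{Ab26}, whose inversion classically recovers a mechanical potential from the period of oscillation \cite[\S12]{LaLi76}.
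For a different phase field model, describing cohesive fracture, Abel's equation has been used to find potentials by Feng, Fan, and Li \cite{FeFaLi21} and, rigorously, by Alessi, Colasanto, and Focardi \cite{AlCoFo25}, who also sort competitors by the extreme value of the phase field.

The simplification comes from two observations.
First, the Lagrange multiplier for the mass constraint can be read off from an arbitrary competitor, as $t=z(\max|\psi|)$, so that minimizers are not needed.
Second, the solution of Abel's equation, when expressed through $\tau'$, makes sense and is monotone for every admissible $\tau$.

\paragraph{Formal derivation of the solution.}
In view of the formula for $\tau^z$, we would like to arrange
\begin{equation*}
H_z(t)=\sup_{w\geq0}\,(\tau(w)-tw)=\int_0^\infty(\tau'(m)-t)_+\,\d m\,.
\end{equation*}
The left-hand side is linear in $g=(z^{-1})^{3/2}$, and the right-hand side is a superposition of the functions $t\mapsto(a-t)_+$.
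For a single such function the solution $g(s)$ is a multiple of $\sqrt{(a-s)_+}$, as in \cite[Ex.\,4]{Wi19}.
Superposing these solutions gives \eqref{eqn:solution}.

\section{Examples}\label{sec:examples}

The first two examples recover the solutions of \cite[Exs.\,3 and 4]{Wi19}.
All formulae for $c$ refer to $\phi>0$.

\begin{example}[Power costs]
Let $\tau(w)=w^\alpha$ with $\alpha\in(0,1)$.
Substituting $m=(\alpha/s)^{1/(1-\alpha)}x$ in \eqref{eqn:solution} gives
\begin{equation*}
g(s)=Ks^{-\beta}\,,\qquad
\beta=\frac{1+\alpha}{2(1-\alpha)}\,,\qquad
K=\frac{3\alpha^{1/(1-\alpha)}}{\sqrt2\,\pi}\int_0^1\sqrt{x^{\alpha-1}-1}\,\d x\,.
\end{equation*}
Hence $c(\phi)=K^{1/\beta}\phi^{(4\alpha-2)/(1+\alpha)}$, with the exponent known from \cite{OuSa11}.
\end{example}

\begin{example}[Urban planning]
Let $\tau(w)=\min\{aw,bw+d\}$ with $a>b>0$ and $d>0$.
Then $g(s)=\infty$ for $s<b$, and $g(s)=\frac3{\sqrt2\,\pi}\frac d{a-b}\sqrt{(a-s)_+}$ for $s\geq b$. Hence
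\begin{equation*}
c(\phi)=\max\left\{a\phi-\tfrac{2\pi^2}9\left(\tfrac{a-b}d\right)^2\phi^4,\,b\phi\right\}.
\end{equation*}
\end{example}

\begin{example}[A saturating cost]
Let $\tau(w)=w-w^2/2$ for $w\leq1$ and $\tau(w)=1/2$ for $w>1$.
Then $g(s)=\frac{\sqrt2}\pi(1-s)_+^{3/2}$, so that $c(\phi)=(\phi-k\phi^2)_+$ with $k=(\pi^2/2)^{1/3}$.
\end{example}

\section{Existence of the phase field cost}\label{sec:existence}

We first compute the cost induced by any nonincreasing $z$ and then insert \eqref{eqn:solution}.
Recall the substitution rule $\int_a^bf(u)u'\,\d y=\int_{u(a)}^{u(b)}f\,\d\phi$ for absolutely continuous $u$ and bounded Borel $f$.
The function $v_t$ may be unbounded near $0$, but it is at most $\sqrt{2Mz(\eta)}$ on any interval $[\eta,M]\subset(0,\infty)$.
Each substitution below is therefore carried out on an interval where $u$ runs between $\eta$ and $M$ without leaving $[\eta,M]$, and is followed by the limit $\eta\to0$.

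\begin{lemma}[Formula for the induced cost]\label{thm:dual}
If $z:(0,\infty)\to[0,\infty)$ is nonincreasing and $w>0$, then
\begin{equation}\label{eqn:dual}
\tau^z(w)=\inf_{t\geq0}\,\big(tw+H_z(t)\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step\,1 (lower bound).}
Let $\psi$ have mass $w$ and finite energy.
Since $\psi'\in L^2(\R)$, the function $u=|\psi|$ is uniformly continuous.
Being integrable, it tends to $0$ at $\pm\infty$ and attains a maximum $M>0$.
Put $t=z(M)$.
As $z$ is nonincreasing, $c(\phi)=t\phi+\frac12v_t(\phi)^2$ for $\phi\leq M$, and $v_t(\phi)=0$ for $\phi\geq M$.
Hence
\begin{equation*}
F^c[\psi]
=t\int_\R u\,\d y+\int_\R\frac{|u'|^2+v_t(u)^2}2\,\d y
\geq tw+\int_\R v_t(u)|u'|\,\d y
\geq tw+2\int_0^Mv_t\,\d\phi
=tw+H_z(t)\,,
\end{equation*}
where we substituted $\phi=u(y)$ on either side of a maximum point.

\emph{Step\,2 (upper bound).}
Let $\delta>0$, and let $t\geq0$ satisfy $H_z(t)<\infty$.
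There is an $M>0$ with $z(M)\leq t+\delta$, since otherwise $v_t(\phi)\geq\sqrt{2\delta\phi}$ for all $\phi$.
Put $v=v_t+\delta/M$, and let $u:[0,T]\to[0,M]$ be the inverse of the function
\begin{equation*}
\Theta(\phi)=\int_0^\phi\frac{\d x}{v(x)}\,,\qquad\phi\in[0,M]\,,\qquad T=\Theta(M)<\infty\,.
\end{equation*}
On each $[\eta,M]$ with $\eta>0$ the function $\Theta$ is bi-Lipschitz, so $u$ is locally Lipschitz on $(0,T]$ with $u'=v(u)$ almost everywhere.
Being also monotone and continuous, $u$ is absolutely continuous on $[0,T]$.
Extend it by $0$ to the left and by $M$ to the right. Then
\begin{equation*}
\int_\R|u'|^2\,\d y=\int_0^Mv\,\d\phi\leq\tfrac12H_z(t)+\delta
\qquad\text{and}\qquad
c(u)\leq(t+\delta)u+\tfrac12|u'|^2\quad\text{a.e.\ on }\R\,.
\end{equation*}
The last inequality holds on $(0,T)$ because $u'\geq v_t(u)$, to the left because $c(0)=0$, and to the right by the choice of $M$.
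The profile $\psi(y)=u(R-|y|)$ has mass $2\int_0^Ru\,\d y$, which grows continuously from $0$ to $\infty$ with $R\geq0$.
Choosing $R$ so that this mass is $w$, we obtain
\begin{equation*}
\tau^z(w)\leq F^c[\psi]\leq(t+\delta)w+\int_\R|\psi'|^2\,\d y\leq(t+\delta)w+H_z(t)+2\delta\,.
\end{equation*}
Now let $\delta\to0$.
\end{proof}

\begin{theorem}[Explicit phase field cost]\label{thm:existence}
For every admissible $\tau$, formula \eqref{eqn:solution} defines a nonincreasing, lower semi-continuous function $z:(0,\infty)\to[0,\infty)$ with $\tau^z=\tau$.
Thus $c(\phi)=\phi z(\phi)$, $c(0)=0$, solves Problem~\ref{pbm:inverse}.
\end{theorem}

\begin{proof}
By admissibility, $\tau'$ is finite, nonnegative, and nonincreasing on $(0,\infty)$, and $\tau(w)=\int_0^w\tau'\,\d m$.

\emph{Step\,1 ($z$ is well defined).}
The function $g:[0,\infty)\to[0,\infty]$ is nonincreasing, and it is right-continuous by monotone convergence.
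For $s\geq\tau'(1)$ its integrand vanishes on $[1,\infty)$ and is bounded on $(0,1)$ by the integrable function $1+\tau'$.
So $g(s)\to0$ as $s\to\infty$ by dominated convergence.
Consequently the minimum in \eqref{eqn:solution} exists for every $\phi>0$, it is nonincreasing in $\phi$, and
\begin{equation}\label{eqn:levelSets}
\{\phi>0\,|\,z(\phi)>s\}=\big(0,g(s)^{2/3}\big)\qquad\text{for all }s\geq0\,.
\end{equation}
These sets are open, so $z$ is lower semi-continuous.

\emph{Step\,2 (transition energy).}
The number $\sqrt{2(z(\phi)-t)_+}$ is the length of the interval of all $q>0$ with $z(\phi)>t+q^2/2$.
Tonelli's theorem, \eqref{eqn:levelSets}, and the definition of $g$ therefore give
\begin{align}
H_z(t)
&=2\int_0^\infty\int_{\{z>t+q^2/2\}}\sqrt\phi\,\d\phi\,\d q
=\frac43\int_0^\infty g\left(t+\tfrac{q^2}2\right)\d q\label{eqn:layerCake}\\
&=\frac2\pi\int_0^\infty\int_0^\infty\sqrt{\big(2(\tau'(m)-t)-q^2\big)_+}\,\d q\,\d m
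=\int_0^\infty(\tau'(m)-t)_+\,\d m\,.\notag
\end{align}
In the last step, the inner integral is the area of a quarter disc with squared radius $2(\tau'(m)-t)_+$.

\emph{Step\,3 (conclusion).}
For $w>0$ and $t\geq0$ it follows that
\begin{equation*}
tw+H_z(t)\geq tw+\int_0^w(\tau'(m)-t)\,\d m=\tau(w)\,,
\end{equation*}
with equality for $t=\tau'(w)$ because $\tau'$ is nonincreasing.
Lemma~\ref{thm:dual} yields $\tau^z(w)=\tau(w)$.
Finally, $\tau^z(0)=F^c[0]=0$.
\end{proof}

\begin{remark}[Continuity of the solution]
The function $z$ in \eqref{eqn:solution} is even continuous.
By \eqref{eqn:levelSets}, a jump at $\phi>0$ would force $g=\phi^{3/2}$ on an interval, whereas $g$ is strictly decreasing where it is finite and positive.
If one sets $z(0)=\lim_{\phi\searrow0}z(\phi)\in[0,\infty]$ as in \cite{Wi19}, monotonicity and continuity extend to $[0,\infty)$.
\end{remark}

\begin{remark}[Class of competitors]
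The profiles in the upper bound of Lemma~\ref{thm:dual} are nonnegative, compactly supported functions in $H^1(\R)$.
So nothing changes if the infimum in \eqref{eqn:inverse} is restricted to such functions.
\end{remark}

\begin{remark}[Piecewise constant $z$]
The lower bound of Lemma~\ref{thm:dual} shows that $t$ in \eqref{eqn:dual} may be restricted to the values of $z$.
If $z$ takes decreasing values $a_i$ on consecutive intervals with endpoints $\phi_{i-1}<\phi_i$, where $\phi_0=0$, this gives the formula of \cite[Thm.\,7]{Wi19},
\begin{equation*}
\tau^z(w)=\inf_j\bigg(a_jw+\frac{4\sqrt2}3\sum_{i<j}\sqrt{a_i-a_j}\,\big(\phi_i^{3/2}-\phi_{i-1}^{3/2}\big)\bigg)\,.
\end{equation*}
\end{remark}

\section{Characterization of phase field costs via deconvolution}\label{sec:deconvolution}

Problem~\ref{pbm:inverse} can have several solutions \cite[Exs.\,4 and 5]{Wi19}.
Lemma~\ref{thm:dual} identifies all those with nonincreasing $z$.
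For such a $z$ let $z^{-1}(s)\in[0,\infty]$ be the length of the interval $\{z>s\}$, and put $g_z=(z^{-1})^{3/2}$.
The computation \eqref{eqn:layerCake} remains valid with $g_z$ in place of $g$, and the substitution $s=t+q^2/2$ turns it into
\begin{equation*}
H_z(t)=\frac{2\sqrt2}3\int_t^\infty\frac{g_z(s)}{\sqrt{s-t}}\,\d s=[g_z*r](t)\,,
\end{equation*}
where $r(s)=\frac{2\sqrt2}{3\sqrt{-s}}$ for $s<0$ and $r(s)=0$ otherwise.
We also put $\tau^\sharp(t)=\sup_{w\geq0}(\tau(w)-tw)$, which is the conjugate denoted $[-\tau(-\cdot)]^\ast$ in \cite{Wi19}.

\begin{theorem}[Necessary and sufficient condition]\label{thm:characterization}
Let $\tau$ be admissible, and let $D$ be the set of its slopes at points of differentiability, including $\tau'(0)$ if this is finite.
A nonincreasing $z:(0,\infty)\to[0,\infty)$ satisfies $\tau^z=\tau$ if and only if
\begin{equation*}
g_z*r\geq\tau^\sharp\quad\text{on }[0,\infty)
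\qquad\text{and}\qquad
g_z*r=\tau^\sharp\quad\text{on }D\,.
\end{equation*}
\end{theorem}

\begin{proof}
By Lemma~\ref{thm:dual}, the inequalities $\tau^z\geq\tau$ and $H_z\geq\tau^\sharp$ both say that $tw+H_z(t)\geq\tau(w)$ for all $t,w\geq0$.
We may therefore assume that they hold.

Suppose $H_z=\tau^\sharp$ on $D$.
If $\tau$ is differentiable at $w>0$ with slope $t$, then $\tau^z(w)\leq tw+\tau^\sharp(t)=\tau(w)$.
Such points $w$ are dense, $\tau$ is continuous, and $\tau^z$ is nondecreasing by \eqref{eqn:dual}.
Approaching an arbitrary mass from the right gives $\tau^z\leq\tau$ everywhere.

Conversely, suppose $\tau^z=\tau$, and let $\tau$ be differentiable at $w>0$.
Since $H_z$ is nonnegative and, by Fatou's lemma, lower semi-continuous, the infimum in \eqref{eqn:dual} is attained at some $t$.
The affine function $m\mapsto tm+H_z(t)$ then touches $\tau$ from above at $w$.
Hence $t=\tau'(w)$ and $H_z(t)=\tau(w)-tw=\tau^\sharp(t)$.
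If $t_0=\tau'(0)$ is finite, the monotonicity of $H_z$ also gives $0\leq\tau^\sharp(t_0)\leq H_z(t_0)\leq H_z(t)\leq\tau(w)$.
Letting $w\to0$ proves equality at $t_0$.
\end{proof}

\begin{remark}[Relation to the earlier conditions]
In \cite[Thms.\,24 and 26]{Wi19}, equality on $D$ is shown to be necessary and equality on $[0,\infty)$ to be sufficient, and examples show that neither condition is both.
The inequality outside $D$ closes this gap.
Moreover, the solution \eqref{eqn:solution} satisfies $H_z(t)=\int_0^\infty(\tau'-t)_+\,\d m=\tau^\sharp(t)$ for all $t\geq0$, so the sufficient condition can be met for every admissible $\tau$.
\end{remark}

\end{document}
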